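# Strong Error Control in Pattern Discovery without the minP-Property or Subset Pivotality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanhijärvi, Puolamäki and Garriga test the output of a generic data mining algorithm against $n$ randomized datasets. Their theorem on the family-wise error rate (FWER) assumes a condition called the minP-property and treats $n$ as infinite. The Westfall–Young method, now the standard alternative, assumes subset pivotality. We give a method that controls the FWER in the strong sense for every algorithm, every $n$ and every dependence among the patterns, with neither assumption. Each pattern is ranked in a *hybrid* dataset, which keeps the data of that pattern and draws the rest from the null distribution. We bound the number of samples needed for power, and we show that hybrids can reduce it from order $K/\alpha$ to $1/\alpha$, where $K$ is the number of patterns and $\alpha$ the level. We also disprove the conjecture of Hanhijärvi et al. on the false discovery rate and prove a corrected version.

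## 1 Introduction

A data mining algorithm selects a few patterns from a very large universe. A common way to judge these patterns is to run the algorithm again on randomized datasets and compare the scores. This requires no formula for the null distribution and no enumeration of the universe.

Hanhijärvi, Puolamäki and Garriga [12] built a general multiple testing method on this idea. They pool the scores from the randomized datasets into empirical $p$-values and apply Holm's correction [13] to the patterns that were output. Their main theorem asserts strong control of the FWER if the algorithm has the *minP-property*. The error due to the finite number of randomized datasets is ignored. They also conjecture that the Benjamini–Yekutieli correction [4], used in the same way, controls the false discovery rate (FDR).

Later work has mostly used the method of Westfall and Young [27], which compares each score with the maximum score of each randomized dataset [10, 17, 19]. That method needs no minP-property and is valid for finitely many samples. Its strong control rests on *subset pivotality*: the scores of the null patterns must have the same *joint* distribution in the real data as in the randomized data [9]. This is a demanding assumption, because real structure in the data can change the dependence between patterns that are individually null. We show that one-hot encoded attributes can already raise the FWER of the Westfall–Young method to one. We also show that the theorem of [12] fails without an unstated assumption of the same kind.

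Our contribution is a method that assumes only that each null pattern, taken alone, behaves as it does under the null distribution. The empirical $p$-values of [12] add the real dataset to the pool as an extra sample. We add instead a hybrid dataset made for the pattern under test. For the 0–1 and Gaussian null distributions used in [12], hybrids are produced by the same samplers as the randomized datasets. The main results are as follows.

1. The method controls the FWER strongly for every algorithm and every number of samples (Theorem 1). A block version contains the Westfall–Young method as a special case (Proposition 1).
2. Its power approaches that of Holm's method with exactly known null distributions (Theorem 3). For pairs of attributes it nearly matches the exact single-step Westfall–Young test, with a number of samples that does not depend on the number of attributes (Corollary 2).
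3. Without hybrids, every method with this guarantee needs order $K/\alpha$ samples on an instance with $K$ patterns where ours needs $1/\alpha$ (Theorem 4). This lower bound is tight up to a constant.
4. The FDR conjecture of [12] is false, even under the minP-property (Proposition 2). A corrected version holds for every algorithm (Theorem 2).

Section 2 sets up the problem, and Section 3 states the method and its guarantees. Section 4 contains the counterexamples and proofs. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2 Formal problem statement

Let $\mathcal P$ be a finite universe of patterns. An algorithm $A$ maps a dataset $D$ to a set $A(D)\subseteq\mathcal P$. A statistic $f(x,D)\in\mathbb R$ scores the pattern $x$, and large scores count as evidence against the null. We combine the two into
$$
g(x,D)=\begin{cases}f(x,D),& x\in A(D),\\ -\infty,& x\notin A(D).\end{cases}
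$$
A null distribution $\Pi_0$ on datasets is given. The randomized datasets $D_1,\dots,D_n$ are drawn from $\Pi_0$, independently of each other and of the real dataset $D$. All spaces are standard Borel and all maps are measurable. We fix a level $\alpha\in(0,1)$.

Strong control requires a null hypothesis for each pattern. We attach to each $x$ a *footprint* $\phi_x(D)$, which is the part of the data that $x$ is about. Any function of the data may be chosen. The null hypothesis of $x$ is
$$
H_x:\quad \phi_x(D)\text{ has the same distribution as under }\Pi_0 .
$$
Let $\mathcal P_0$ be the unknown set of patterns for which $H_x$ is true. Nothing else is assumed about the distribution of $D$.

**Problem 1.** Report a subset of $A(D)$ that contains a pattern of $\mathcal P_0$ with probability at most $\alpha$, whatever the distribution of $D$.

We call the problem *local* if $g(x,D)$ is a function of $\phi_x(D)$ for every $x$. The main theorem does not require this.

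**Example 1.** Let $D$ be a 0–1 matrix, let the patterns be itemsets scored by frequency or lift, and let $\phi_x(D)$ consist of the columns in $x$. Mining with a frequency threshold is local. Mining the ten best itemsets is not.

As in [12], we treat $\Pi_0$ as given. If it is built from margins of the data, then all statements, including $H_x$, are conditional on those margins. For instance, let $\Pi_0$ permute each column independently. Suppose that the rows of $D$ are i.i.d. and that the columns fall into independent groups. Given the column sums, the groups remain independent and each has exchangeable rows. Hence $H_x$ holds for every itemset with at most one column in each group.

## 3 Main contribution: Significance testing with hybrid datasets

This section describes the method and states its guarantees. The proofs are in Section 4.

**Definition 1 (Hybrid dataset).** Given $D$, the hybrid $D^x$ of a pattern $x$ is a draw from $\Pi_0$ conditioned on $\phi_x(D^x)=\phi_x(D)$.

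The hybrids of different patterns may share random numbers, but $D$ and the hybrids together must be independent of $(D_1,\dots,D_n)$. The conditional distribution is determined only for $\Pi_0$-almost every footprint. On the exceptional set we may take $D^x=D$.

Hybrids are easy to describe for the usual null distributions.

- If $\Pi_0$ permutes the columns independently, keep the columns of $x$ and permute the others.
- If $\Pi_0$ is uniform over matrices with given row and column sums [7], keep the columns of $x$. Draw the remaining submatrix uniformly with its own row and column sums fixed.
- If $\Pi_0=\mathcal N(0,\Sigma)$ with unit variances and the footprints are coordinates, draw $Z\sim\Pi_0$ and put $D^x=Z+\Sigma_{\cdot x}(\phi_x(D)-Z_x)$.

For $S\subseteq\mathcal P$ and $t\in\mathbb R$, let
$$
N_S(t,D')=|\{y\in S: g(y,D')\ge t\}|.
$$
This count can be read from the output of $A$ on $D'$.

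**Definition 2 (Hybrid pooled value).** Put $t_x=g(x,D^x)$. If $t_x=-\infty$, let $q_S(x)=\infty$. Otherwise let
$$
q_S(x)=\frac{N_S(t_x,D^x)+\sum_{i=1}^n N_S(t_x,D_i)}{n+1}. \tag{1}
$$

In a local problem, $t_x=f(x,D)$ for every $x\in A(D)$. The value $q_S(x)$ estimates how many patterns of $S$ reach the score of $x$ in one null dataset, so it already accounts for multiplicity.

**Definition 3 (Adjusted $p$-values).** Start with $S_1=\mathcal P$ and $\tilde p_0=0$. For $i=1,\dots,|A(D)|$, let $x_i$ minimize $q_{S_i}(x)$ over $x\in A(D)\cap S_i$, and put
$$
\tilde p_i=\min\bigl(1,\max(\tilde p_{i-1},\,q_{S_i}(x_i))\bigr),\qquad S_{i+1}=S_i\setminus\{x_i\}.
$$
The *hybrid method* reports the patterns $x_i$ with $\tilde p_i\le\alpha$.

**Theorem 1.** For every algorithm $A$, statistic $f$, null distribution $\Pi_0$ and choice of footprints, every $n\ge1$ and every distribution of $D$, the hybrid method reports a pattern of $\mathcal P_0$ with probability at most $\alpha$.

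Besides the runs on $D,D_1,\dots,D_n$, the method runs $A$ at most once for each pattern in $A(D)$. If no conditional sampler is available, a bound on the output size can replace it.

**Corollary 1.** Suppose that the problem is local and that $|A(D')|\le K$ almost surely under $\Pi_0$. Replace $N_S(t_x,D^x)$ by $K$ in (1), and use $t_x=f(x,D)$. The resulting method uses no hybrids and has FWER at most $\alpha$ for every $n$.

The choice $\phi_x=g(x,\cdot)$ makes any problem local. With that choice, $H_x$ also concerns the event that $x$ is output.

The values (1) also give FDR control. Write $h_K=\sum_{j=1}^K1/j$.

**Theorem 2.** Fix an integer $K\ge1$ in advance, and let $c_r=\alpha\min(r,K)/h_K$. Let $\hat r$ be the largest $r\ge1$ such that at least $r$ patterns $x\in A(D)$ have $q_{\mathcal P}(x)\le c_r$. Report these patterns, or nothing if there is no such $r$. In the full generality of Theorem 1, the FDR is at most $\alpha$.

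In Theorem 2, $K$ need not bound the output size.

## 4 Theory of multiple testing with hybrid datasets

We first recall the two existing methods and show how they fail on Problem 1. We then prove that the hybrid method is valid, study its power and the number of samples it needs, and finish with the FDR.

### 4.1 Multiple hypothesis testing

If a method reports the set $R$, its FWER is $\Pr(R\cap\mathcal P_0\neq\emptyset)$ and its FDR is $E\bigl[|R\cap\mathcal P_0|/\max(1,|R|)\bigr]$. Control is *weak* if it holds when $D\sim\Pi_0$, and *strong* if it holds for every distribution of $D$.

In the limit $n\to\infty$ adopted in [12], the two $p$-values of that paper are
$$
p^{\rm sample}(x)=E\,\frac{N_{\mathcal P}(f(x,D),D')}{|A(D')|},\qquad
p^{\rm pool}(x)=\frac{E\,N_{\mathcal P}(f(x,D),D')}{E\,|A(D')|}.
$$
Here the expectations are over $D'\sim\Pi_0$, and outputs are assumed nonempty. The minP-property says that, for $D\sim\Pi_0$,
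$$
\Pr\Bigl(|A(D)|\min_{x\in A(D)}p(x)\le t\Bigr)\le t\quad\text{for all }t\in[0,1].
$$
Let $m=|A(D)|$ and let $p_1\le\dots\le p_m$ be the sorted $p$-values. Holm's correction reports the $i$th pattern if $(m-j+1)p_j\le\alpha$ for all $j\le i$. The Benjamini–Yekutieli correction reports the first $r$ patterns, where $r$ is the largest index with $p_r\le\alpha r/(mh_m)$.

The exact single-step Westfall–Young test reports $x\in A(D)$ if $\pi(f(x,D))\le\alpha$, where
$$
\pi(t)=\Pi_0\bigl(N_{\mathcal P}(t,D')\ge1\bigr).
$$
Its Monte Carlo version replaces $\pi(t)$ by $(1+|\{i:N_{\mathcal P}(t,D_i)\ge1\}|)/(n+1)$. Its step-down version removes the reported patterns from $\mathcal P$ and repeats. Subset pivotality means that the vector $(g(x,D))_{x\in\mathcal P_0}$ has the same distribution as under $\Pi_0$.

### 4.2 The minP-property and subset pivotality assumptions

**Example 2 (The minP-property does not give strong control).** Let $\Pi_0=\mathcal N(0,I_k)$. The patterns are the $k$ coordinates, and the value of a coordinate is both its score and its footprint. The algorithm outputs the $m$ largest coordinates.

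Let $u_x$ be the standard normal upper tail probability at $f(x,D)$, and let $B\sim\mathrm{Bin}(k,u_x)$. Both $p$-values of $x$ equal $E\min(m,B)/m$. Therefore
$$
1-(1-u_x)^k\le m\,p(x)\le ku_x .
$$
For the largest coordinate, the left side is uniform under $\Pi_0$. So the minP-property holds.

Now give $m-1$ coordinates a mean $\mu\to\infty$. With probability tending to one, Holm's correction reports these first. The last pattern in the output is the largest of the $k-m+1$ null coordinates, and its multiplier is one. It is reported if $ku_x/m\le\alpha$. Hence
$$
\liminf_{\mu\to\infty}\mathrm{FWER}\ge1-(1-\alpha m/k)^{k-m+1}.
$$
The values $k=100$ and $m=10$ give an algorithm used in the experiments of [12]. At $\alpha=0.05$ the bound exceeds $0.36$. For $k=2m$ it tends to one as $m\to\infty$.

The proof in [12] applies the minP-property to the null patterns in the output as though they were the whole output on a null dataset. Example 2 shows that this step needs a further assumption.

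**Example 3 (Subset pivotality cannot be dropped from the Westfall–Young test).** Let $D$ have $r$ rows and $d$ pairs of columns. Under $\Pi_0$, all entries are independent fair bits. The patterns are the $2^d$ itemsets with one column from each pair. The score is the support, and $A$ outputs the patterns of positive support.

In the real data, let each pair be the one-hot encoding of a fair coin, with all coins independent. The columns of any one pattern then consist of independent fair bits, so every $H_x$ is true. Each row supports exactly one pattern, so $1\le|A(D)|\le r$.

Under $\Pi_0$, a row supports some pattern with probability $(3/4)^d$. Thus $\pi(1)\le r(3/4)^d$, and the exact test has FWER equal to one for large $d$. The Monte Carlo test with $n+1\ge1/\alpha$ has FWER at least $1-nr(3/4)^d$.

If $n+1\ge r/\alpha$, the same lower bound holds for our method with $D$ in place of $D^x$ in (1). So pooling alone does not solve Problem 1.

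### 4.3 Validity of the method

We begin with a counting lemma.

**Lemma 1.** Let $I$ be finite, and let $G_1,\dots,G_{n+1}$ be i.i.d. random vectors in $[-\infty,\infty)^I$. Define
$$
\rho(i,a)=|\{(j,b):G_j(b)\ge G_i(a)\}|
$$
if $G_i(a)>-\infty$, and $\rho(i,a)=\infty$ otherwise. Then for all $s\ge0$,
$$
\sum_{a\in I}\Pr\bigl(\rho(n+1,a)\le s(n+1)\bigr)\le s .
$$

**Proof.** Let $W$ be the set of pairs $(i,a)$ with $\rho(i,a)\le s(n+1)$. If $W$ is nonempty, choose a pair in $W$ for which $G_i(a)$ is smallest. Every pair in $W$ is counted in its rank $\rho(i,a)$, so $|W|\le s(n+1)$. By symmetry, the $n+1$ values of $i$ contribute equally to $E|W|$. The sum in the lemma is the contribution of $i=n+1$. ∎

The next lemma transfers this bound to the real data. For the analysis, we suppose that a hybrid has been drawn for every pattern in $\mathcal P$.

**Lemma 2.** For every distribution of $D$ and all $s\ge0$,
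$$
\sum_{x\in\mathcal P_0}\Pr\bigl(q_{\mathcal P_0}(x)\le s\bigr)\le s .
$$

**Proof.** Let $D_{n+1}$ be a further independent draw from $\Pi_0$. Apply Lemma 1 with $I=\mathcal P_0$ and $G_i=(g(y,D_i))_{y\in\mathcal P_0}$.

Fix $x\in\mathcal P_0$. The footprint $\phi_x(D)$ has its distribution under $\Pi_0$, and $D^x$ is drawn from $\Pi_0$ given this footprint. Hence $D^x\sim\Pi_0$. Since $D^x$ is independent of $(D_1,\dots,D_n)$, the tuples $(D_1,\dots,D_n,D^x)$ and $(D_1,\dots,D_n,D_{n+1})$ have the same distribution. By (1),
$$
\Pr\bigl(q_{\mathcal P_0}(x)\le s\bigr)=\Pr\bigl(\rho(n+1,x)\le s(n+1)\bigr).
$$
Summing over $x\in\mathcal P_0$ proves the lemma. ∎

Each term of the sum involves only one footprint of the real data. This is why the dependence among the footprints does not matter.

**Proof of Theorem 1.** By (1), $S\subseteq S'$ implies $q_S(x)\le q_{S'}(x)$. Suppose that a null pattern is reported. The reported patterns form an initial segment of $x_1,x_2,\dots$, so the first null pattern $x_i$ of this sequence is reported. None of $x_1,\dots,x_{i-1}$ is null, and therefore $\mathcal P_0\subseteq S_i$. Since $\tilde p_i\le\alpha<1$,
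$$
q_{\mathcal P_0}(x_i)\le q_{S_i}(x_i)\le\alpha .
$$
The FWER is thus at most $\sum_{x\in\mathcal P_0}\Pr(q_{\mathcal P_0}(x)\le\alpha)$. By Lemma 2 this is at most $\alpha$. ∎

**Proof of Corollary 1.** Denote the modified values by $q'_S$. They are also monotone in $S$. Introduce hybrids for the analysis only. For $x\in\mathcal P_0$ we have $D^x\sim\Pi_0$, so $|A(D^x)|\le K$ almost surely. Locality gives $g(x,D^x)=g(x,D)$. Hence, almost surely, $q'_{\mathcal P_0}(x)\ge q_{\mathcal P_0}(x)$ for all $x\in\mathcal P_0\cap A(D)$. The proof of Theorem 1 now applies to $q'$. ∎

Knowledge of the joint distribution can be used when it is available. Fix a partition of $\mathcal P$ into blocks, and give each block $B$ one dataset $D^B$ that is independent of $(D_1,\dots,D_n)$. The *block method* takes $D^x=D^B$ for $x\in B$. It also redefines $N_S(t,D')$ as the number of blocks that contain some $y\in S$ with $g(y,D')\ge t$.

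**Proposition 1.** Suppose that, for each block $B$ meeting $\mathcal P_0$, the vector $(g(y,D^B))_{y\in\mathcal P_0}$ has the same distribution as under $\Pi_0$. Then the block method has FWER at most $\alpha$.

**Proof.** Apply Lemma 1 with $I$ the set of blocks meeting $\mathcal P_0$ and $G_i(B)=\max_{y\in B\cap\mathcal P_0}g(y,D_i)$. The minimum of $(n+1)q_{\mathcal P_0}(x)$ over $x\in B\cap\mathcal P_0$ is attained where $g(x,D^B)$ is largest. By the hypothesis, this minimum has the distribution of $\rho(n+1,B)$. A union bound over the blocks shows that some $x\in\mathcal P_0$ has $q_{\mathcal P_0}(x)\le\alpha$ with probability at most $\alpha$. As in the proof of Theorem 1, every false report implies this event. ∎

With one block and $D^B=D$, the hypothesis is subset pivotality and the method is the step-down Westfall–Young test. With singleton blocks and hybrids, the hypothesis always holds. It also holds with hybrids whenever the patterns in a block share a footprint, as do association rules formed from one itemset.

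### 4.4 Power of the method

Assume in this subsection that the problem is local. Let $\lambda_S(t)=E\,N_S(t,D')$ for $D'\sim\Pi_0$. If all these expectations were known, we could use the discrete form of Holm's method [26]. At level $a$, it reports patterns in rounds:
$$
R_0=\emptyset,\qquad R_{j+1}=R_j\cup\{x\in A(D):\lambda_{\mathcal P\setminus R_j}(f(x,D))\le a\}.
$$

This is the natural benchmark for Problem 1. Suppose, for example, that datasets are arbitrary real vectors and the footprints are their coordinates. The events $\{g(x,D)\ge t\}$ can then be realized as consecutive arcs on a circle of length one, with every $H_x$ true. Their union has probability $\min(1,\lambda_{\mathcal P}(t))$. Hence a common threshold $t$ is valid at level $a<1$ only if $\lambda_{\mathcal P}(t)\le a$.

Let $\kappa_x=N_{\mathcal P}(f(x,D),D^x)$ be the rank of $x$ in its own hybrid.

**Theorem 3.** Suppose that $\operatorname{Var}N_S(t,D')\le C\lambda_S(t)$ under $\Pi_0$ whenever $\lambda_S(t)\le\alpha$. Let $\varepsilon,\delta\in(0,1)$ and $L\ge1$. Run the benchmark for $L$ rounds at level $a=(1-\varepsilon)\alpha$, and let
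$$
n\ge\frac{4LC}{\varepsilon^2\alpha\delta}.
$$
Given $D$ and the hybrids, the following two statements hold together with probability at least $1-\delta$.

(a) The hybrid method reports every $x\in R_1$ with $\kappa_x\le\varepsilon\alpha n/2$.

(b) If $\kappa_x\le\varepsilon\alpha n/2$ for all $x\in R_L$, it reports all of $R_L$.

**Proof.** Condition on $D$ and the hybrids. For each $0\le j<L$ with $R_{j+1}\ne R_j$, put $T_j=\mathcal P\setminus R_j$ and let $\tau_j$ be the smallest score in $R_{j+1}\setminus R_j$. Then $\lambda_{T_j}(\tau_j)\le(1-\varepsilon)\alpha$. By Chebyshev's inequality, the bound
$$
\sum_{i=1}^nN_{T_j}(\tau_j,D_i)\le(1-\varepsilon/2)\alpha n \tag{2}
$$
fails with probability at most $nC\alpha/(\varepsilon\alpha n/2)^2\le\delta/L$. So (2) holds for all these $j$ with probability at least $1-\delta$. On that event, every $x\in R_{j+1}\setminus R_j$ with $\kappa_x\le\varepsilon\alpha n/2$ satisfies $q_{T_j}(x)\le\alpha$.

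Let $R$ be the reported set. By Definition 3, $q_{\mathcal P\setminus R}(x)>\alpha$ for all $x\in A(D)\setminus R$. If $R_j\subseteq R$, then $q_{\mathcal P\setminus R}(x)\le q_{T_j}(x)$, so each $x\in A(D)$ with $q_{T_j}(x)\le\alpha$ lies in $R$. The case $j=0$ gives (a), and induction on $j$ gives (b). ∎

The size of the universe does not appear in these bounds. The quantities $C$ and $\kappa_x$ measure how many patterns tend to score highly together. For pairs of attributes, both are small.

**Corollary 2.** Let $\Pi_0$ permute the columns of a 0–1 matrix independently. Let the patterns be pairs of columns, with $g(x,D)$ a function of the $2\times2$ table of $x$. Let $\varepsilon,\delta\in(0,1)$ and $n\ge8/(\varepsilon^2\alpha\delta)$. Suppose that $x\in A(D)$ has an exact Westfall–Young $p$-value $\pi=\pi(f(x,D))<1$ with
$$
\frac{\pi}{1-\pi}\le(1-\varepsilon)\alpha .
$$
Then, given $D$, the hybrid method reports $x$ with probability at least $1-\delta$.

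**Proof.** If $y\ne y'$, then $y$ has a column outside $y'$. Given all other columns, a uniform permutation of this column gives the table of $y$ a fixed hypergeometric distribution. So under $\Pi_0$, the score $g(y,D')$ is independent of the columns of $y'$. The scores are therefore pairwise independent, and we may take $C=1$.

Write $N=N_{\mathcal P}(f(x,D),D')$ and $\lambda=EN$, with $D$ fixed. The Cauchy–Schwarz inequality gives $\lambda^2\le\pi\,EN^2\le\pi(\lambda+\lambda^2)$. Hence $\lambda\le\pi/(1-\pi)$, and $x\in R_1$.

The same independence shows that $g(y,D^x)$ has its null distribution, given $D$, for every $y\neq x$. Thus $E[\kappa_x\mid D]\le1+\lambda\le2$. By Markov's inequality, $\kappa_x>\varepsilon\alpha n/2$ has probability at most $4/(\varepsilon\alpha n)\le\delta/2$. Apply Theorem 3(a) with $L=1$ and with $\delta/2$ in place of $\delta$. ∎

In this setting, and for large $n$, dropping subset pivotality costs at most a change of level from $\alpha$ to $\alpha/(1+\alpha)$, relative to the single-step test.

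### 4.5 The number of randomized datasets

We now show that hybrids are needed to keep $n$ small, and that even with hybrids $n$ must grow when many patterns score highly together.

Let the datasets be vectors in $\{0,1\}^K$. The patterns are the coordinates, the value of a coordinate is its score and its footprint, and $A$ outputs the coordinates equal to one. For $\eta\in(0,1)$, consider two null distributions.

- Under $\Pi^{\rm ind}_\eta$, the coordinates are independent Bernoulli$(\eta)$ variables.
- Under $\Pi^{\rm all}_\eta$, all coordinates equal a single Bernoulli$(\eta)$ variable.

A *method* is any randomized rule that learns about $\Pi_0$ only through $D_1,\dots,D_n$ and, where permitted, hybrids. It is *valid* if its FWER is at most $\alpha$ for every $\Pi_0$ and every distribution of $D$.

To measure power, let $D$ be the unit vector $e_J$, with $J$ uniform on the $K$ coordinates. Every $H_x$ is then false for $\eta<1/K$. The *limiting power* is the limit, as $\eta\to0$, of the probability that $J$ is reported. The benchmark of Section 4.4 has limiting power one for both null distributions.

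**Theorem 4.**

(a) For $\Pi^{\rm ind}_\eta$, every valid method without hybrids has limiting power at most $e\alpha(1+n/K)$. The hybrid method has limiting power one if $n+1\ge1/\alpha$, and it uses a single hybrid.

(b) For $\Pi^{\rm all}_\eta$, every valid method has limiting power at most $e\alpha(1+n/K)$, however many hybrids it uses. The hybrid method has limiting power one if $n+1\ge K/\alpha$.

**Proof.** Under $\Pi^{\rm all}_\eta$, the hybrid $D^x$ is the constant vector with entries $\phi_x(D)$, whatever the value of $\eta$. Let $\beta$ be the probability that $J$ is reported when $D=e_J$ and $D_1=\dots=D_n=0$, with these constant vectors as the hybrids in case (b). In both cases $\beta$ does not depend on $\eta$. As $\eta\to0$, all the $D_i$ are zero with probability tending to one. So the limiting power is $\beta$.

Now take $\Pi_0=\Pi^{\rm all}_\gamma$ with $\gamma=1/(n+K)$. Let $D=e_J$ with probability $K\gamma$, and $D=0$ otherwise. Each coordinate of $D$ is Bernoulli$(\gamma)$, so every $H_x$ is true. Validity gives
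$$
\alpha\ge K\gamma(1-\gamma)^n\beta\ge\frac{K}{n+K}\Bigl(1-\frac1{n+1}\Bigr)^n\beta\ge\frac{K\beta}{e(n+K)}.
$$
This proves both upper bounds.

For the hybrid method, with probability tending to one, $q_{\mathcal P}(J)$ equals $1/(n+1)$ in case (a) and $K/(n+1)$ in case (b). ∎

For $\alpha\le0.05$, the bound shows that limiting power $1/2$ requires $n\ge K/(8\alpha)$. The method of Corollary 1 has limiting power one when $n+1\ge K/\alpha$. So it is optimal here, up to a constant factor, among methods without hybrids.

### 4.6 Control of the false discovery rate

**Proof of Theorem 2.** Put $w_r=1/r-1/(r+1)$ for $r<K$ and $w_K=1/K$. Suppose that $x$ is reported, and let $r'=\min(\hat r,K)$. The reported set $R$ has at least $r'$ elements, and $q_{\mathcal P_0}(x)\le q_{\mathcal P}(x)\le c_r$ for all $r'\le r\le K$. Hence
$$
\frac1{|R|}\le\frac1{r'}=\sum_{r=r'}^Kw_r\le\sum_{r=1}^Kw_r\,\mathbb I\bigl(q_{\mathcal P_0}(x)\le c_r\bigr).
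$$
Sum over $x\in R\cap\mathcal P_0$ and take expectations. By Lemma 2,
$$
\mathrm{FDR}\le\sum_{r=1}^Kw_rc_r=\frac{\alpha}{h_K}\Bigl(\sum_{r=1}^{K-1}\frac1{r+1}+1\Bigr)=\alpha. \qquad ∎
$$

Suppose that $A$ always outputs $K$ patterns. Then Theorem 2 is the Benjamini–Yekutieli correction applied to $q_{\mathcal P}(x)/K$, which is the empirical $p$-value of [12] with $D^x$ in place of $D$. When the output size varies, the original conjecture fails even in the weak sense.

**Proposition 2.** Let $\alpha\in(0,1)$. For each of $p^{\rm sample}$ and $p^{\rm pool}$, there are algorithms with the minP-property for which the Benjamini–Yekutieli correction has FDR arbitrarily close to one when $D\sim\Pi_0$.

**Proof.** Under $\Pi_0$, let the dataset be a uniform number $U\in(0,1)$. Choose a positive integer $\ell$ and a bounded function $k$ with positive integer values. The algorithm outputs $\ell k(U)$ patterns. Of these, $\ell$ have score $-U$ and the others have score $-1$. The $\ell$ best patterns have
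$$
p^{\rm pool}=\frac{U}{\bar k},\qquad p^{\rm sample}=F(U),\qquad\text{where }\ \bar k=\int_0^1k(v)\,dv,\quad F(u)=\int_0^u\frac{dv}{k(v)} .
$$
They are reported whenever their common $p$-value satisfies
$$
p\le\frac{\alpha}{k(U)\,h_{\ell k(U)}}. \tag{3}
$$
Every pattern is null, so the FDR is at least the probability of (3).

*Pool-based $p$-values.* Let $k(u)=\ell$ for $u>1-\ell^{-1/2}$ and $k(u)=1$ otherwise. Then $\sqrt\ell\le\bar k\le\ell$. The minP-property holds because $\ell k(U)U/\bar k\ge U$. For large $\ell$ we have $h_\ell\le\alpha\sqrt\ell$, and then (3) holds whenever $k(U)=1$. So the FDR is at least $1-\ell^{-1/2}$.

*Sample-based $p$-values.* For an integer $K$, put $\ell=\lceil1+\ln K\rceil$ and $Z=\sum_{j=1}^K1/(jh_{\ell j})$. Since $h_{\ell j}\le1+\ln\ell+\ln j$, comparison with an integral gives
$$
Z\ge\ln\Bigl(1+\frac{\ln K}{1+\ln\ell}\Bigr).
$$
The right side tends to infinity with $K$. Fix $K$ with $Z\ge1/\alpha$.

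Put $b_j=1/(Zjh_{\ell j})$ for $j\le K$ and $b_{K+1}=0$. Divide $(0,1)$, from left to right, into intervals $I_K,\dots,I_1$, where $I_j$ has length $j(b_j-b_{j+1})$. These lengths are positive and sum to $\sum_jb_j=1$. Let $k=j$ on $I_j$. Then $F$ rises linearly from $b_{j+1}$ to $b_j$ on $I_j$. Since $b_j\le\alpha/(jh_{\ell j})$, condition (3) always holds, and the FDR is one.

It remains to check the minP-property. The variable $F(U)$ has density $j$ on $(b_{j+1},b_j)$, and $k(U)=j$ there. If $jz\le s$, then $z\le s$ and $j\le\min(K,s/z)$. Therefore
$$
\Pr\bigl(k(U)F(U)\le s\bigr)\le\int_0^s\min(K,s/z)\,dz=s(1+\ln K)\le s\ell .
$$
Taking $s=t/\ell$ gives the minP-property. ∎

## 5 Related work

### 5.1 Methods that control the FWER in pattern discovery

The framework of a generic algorithm and the pooling of its outputs come from [12]. Theorem 1 removes the minP-property and the limit $n\to\infty$ from that setting. It also replaces Holm's multipliers, which cause the failure in Example 2, by the removal of reported patterns from the pool.

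Hanhijärvi [10] later used a Westfall–Young adjustment for generic algorithms. Llinares-López et al. [17] and Pellegrina and Vandin [19] made such adjustments efficient for labeled data, and Pellegrina and Vandin [20] reduced the number of resamples in that setting. These methods calibrate an extreme statistic under the complete null hypothesis. Their extension to strong control requires a joint condition such as subset pivotality; see the tutorial [9].

Two other approaches avoid a joint condition by different means. Webb's holdout method [25] needs data that can be split into independent parts. LAMP [24] needs computable $p$-values and lower bounds on them. The hybrid method needs only samplers.

### 5.2 Methods that pool null statistics

Lemma 2 implies that the values $\min(1,q_{\mathcal P}(x)/|\mathcal P|)$ are *compound $p$-values*, a notion due to Armstrong [2]. The closest earlier construction is that of Barber and Samworth [3, Proposition 11], who pool Monte Carlo statistics across hypotheses together with the observed statistics. Their result assumes independence across hypotheses, as does the extension by Ignatiadis and Roquain [14].

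Lee et al. [16] obtain FWER control with about $1/\alpha$ controls per hypothesis. They assume that each null score is exchangeable with its controls *given the scores of all other hypotheses*. They also observe that Holm's correction can fail for compound $p$-values. Example 2 exhibits such a failure for an algorithm of [12].

Overlapping patterns generally satisfy neither the independence nor the conditional exchangeability assumption. Lemma 1 is a symmetry argument of the kind used in these papers. To our knowledge, the new step is the use of hybrids in Lemma 2, which makes the pooled values valid under arbitrary dependence. The constant $K$ in Corollary 1 plays the role of the loss bound in conformal risk control [1].

### 5.3 Methods that use conditional sampling

Sampling conditionally on one event and counting the other events that occur is the idea behind the union estimator of Karp, Luby and Madras [15]. Naiman and Priebe [18] used it to compute $p$-values under a known joint null distribution. In data mining, null distributions that preserve chosen patterns have been used to test whether *other* results are explained by them [11]. The conditional randomization test [6] conditions in the opposite direction from ours: it resamples the variable under test and keeps the rest.

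### 5.4 Standard methods for the FWER and the FDR

The step-down argument in the proof of Theorem 1 is the sequential rejection principle [8, 13, 22]. Given Lemma 2, the calculation for Theorem 2 is that of [4, 5], which was extended to compound $p$-values in [2].

Bootstrap methods can dispense with subset pivotality, but their guarantees are asymptotic in the size of the data [21, 22]. Discrete Bonferroni and Holm methods [23, 26] are valid under arbitrary dependence, but they use the marginal null distributions of the hypotheses. Theorem 3 gives conditions under which samples recover the power of the method of [26].

## 6 Discussion and conclusions

We have shown that the output of any data mining algorithm can be tested with strong FWER or FDR control, from finitely many randomized datasets, when only the individual null hypotheses are assumed. The minP-property and subset pivotality are both unnecessary.

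The method has two costs. First, it needs a conditional sampler and an additional mining run for each candidate pattern. Theorem 4(a) shows that giving up the sampler can multiply the required number of samples by the number of patterns. Second, it loses power when many patterns score highly together, as the supersets of a strong itemset may do. Theorem 4(b) shows that no valid method avoids this in the worst case. When subset pivotality is known to hold and the scores are strongly dependent, the Westfall–Young test can be more powerful, and Proposition 1 covers that choice.

Our results are theoretical, and we have not measured the ranks $\kappa_x$ on real data. Efficient conditional samplers for subgraph patterns also remain to be developed.

## References

[1] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster. Conformal risk control. In *ICLR*, 2024.

[2] T. B. Armstrong. False discovery rate adjustments for average significance level controlling tests. Preprint, 2022.

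[3] R. F. Barber and R. J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465, version of August 2026.

[4] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29(4):1165–1188, 2001.

[5] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2:963–992, 2008.

[6] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80(3):551–577, 2018.

[7] A. Gionis, H. Mannila, T. Mielikäinen, and P. Tsaparas. Assessing data mining results via swap randomization. In *KDD*, 2006.

[8] J. J. Goeman and A. Solari. The sequential rejection principle of familywise error control. *Annals of Statistics*, 38(6):3782–3810, 2010.

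[9] W. Hämäläinen and G. I. Webb. A tutorial on statistically sound pattern discovery. *Data Mining and Knowledge Discovery*, 33(2):325–377, 2019.

[10] S. Hanhijärvi. Multiple hypothesis testing in pattern discovery. In *Discovery Science*, 2011.

[11] S. Hanhijärvi, M. Ojala, N. Vuokko, K. Puolamäki, N. Tatti, and H. Mannila. Tell me something I don't know: randomization strategies for iterative data mining. In *KDD*, 2009.

[12] S. Hanhijärvi, K. Puolamäki, and G. C. Garriga. Multiple hypothesis testing in pattern discovery. arXiv:0906.5263, 2009.

[13] S. Holm. A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics*, 6:65–70, 1979.

[14] N. Ignatiadis and E. Roquain. Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764, 2026.

[15] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3):429–448, 1989.

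[16] J. Lee, R. F. Barber, R. J. Samworth, and Z. Ren. Compound p-values for competition-based testing. arXiv:2610.20411, 2026.

[17] F. Llinares-López, M. Sugiyama, L. Papaxanthos, and K. M. Borgwardt. Fast and memory-efficient significant pattern mining via permutation testing. In *KDD*, 2015.

[18] D. Q. Naiman and C. E. Priebe. Computing scan statistic p values using importance sampling, with applications to genetics and medical image analysis. *Journal of Computational and Graphical Statistics*, 10(2):296–328, 2001.

[19] L. Pellegrina and F. Vandin. Efficient mining of the most significant patterns with permutation testing. *Data Mining and Knowledge Discovery*, 34:1201–1234, 2020.

[20] L. Pellegrina and F. Vandin. Efficient discovery of significant patterns with few-shot resampling. *Proceedings of the VLDB Endowment*, 17, 2024. arXiv:2406.11803.

[21] K. S. Pollard and M. J. van der Laan. Choice of a null distribution in resampling-based multiple testing. *Journal of Statistical Planning and Inference*, 125:85–100, 2004.

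[22] J. P. Romano and M. Wolf. Exact and approximate stepdown methods for multiple hypothesis testing. *Journal of the American Statistical Association*, 100:94–108, 2005.

[23] R. E. Tarone. A modified Bonferroni method for discrete data. *Biometrics*, 46(2):515–522, 1990.

[24] A. Terada, M. Okada-Hatakeyama, K. Tsuda, and J. Sese. Statistical significance of combinatorial regulations. *Proceedings of the National Academy of Sciences*, 110(32):12996–13001, 2013.

[25] G. I. Webb. Discovering significant patterns. *Machine Learning*, 68(1):1–33, 2007.

[26] P. H. Westfall and R. D. Wolfinger. Multiple tests with discrete distributions. *The American Statistician*, 51(1):3–8, 1997.

[27] P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing: Examples and Methods for p-Value Adjustment*. Wiley, 1993.
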